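# Rank Facets of the Acyclic Subgraph Polytope with Strength $2-\Theta(1/\sqrt n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Hall showed that the acyclic subgraph polytope on $n$ vertices has facets of strength $2-O(1/\sqrt n)$, but the strongest facet they exhibited has strength below $1.6$. For all sufficiently large $n$, we construct facet-defining inequalities with $0/1$ coefficients and strength $2-O(1/\sqrt n)$. This is best possible up to the implied constant. The construction is randomized, runs in polynomial time, succeeds with high probability, and gives the right-hand side in closed form. A deterministic variant has strength $2-O(\log^3 n/\sqrt n)$. Our results concern the acyclic subgraph polytope only, and not the linear ordering polytope.

## 1 Introduction

The *acyclic subgraph polytope* $P^n_{AC}$ is the convex hull of the incidence vectors of the acyclic arc sets of the complete digraph on $n$ vertices. Its trivial relaxation is $P=\{x\ge 0: x_{ij}+x_{ji}\le 1\text{ for all } i\ne j\}$. Goemans and Hall [GH96] define the *strength* of a valid inequality $ax\le b$, with $a\ge0$ and $b>0$, as $\max\{ax:x\in P\}/b$.

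Let $D=(V,A)$ be an *oriented graph*, that is, a simple digraph without antiparallel arcs. Let $\operatorname{fas}(D)$ be the minimum size of a *feedback arc set*, a set of arcs meeting all dicycles. The *rank inequality* of $D$ is
$$x(A)\le |A|-\operatorname{fas}(D),\tag{1}$$
and its strength is $|A|/(|A|-\operatorname{fas}(D))$.

Using the bounds of Spencer [Sp71] and de la Vega [Ve83] for random tournaments, Goemans and Hall proved that some facet of $P^n_{AC}$ has strength $2-O(1/\sqrt n)$. Their argument does not identify this facet or restrict its coefficients. In search of concrete examples, they studied the rank inequalities of Paley tournaments and proved that those on 11 and 19 vertices define facets. For large Paley tournaments the strength is $2-O(\log n/\sqrt n)$ [AS92], but neither the facet property nor the right-hand side is known in general. We prove the following.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$.*

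*(a) A randomized polynomial-time algorithm outputs an arc set $A$ and an integer $b$ such that, with probability at least $1-e^{-c\sqrt n}$, the inequality $x(A)\le b$ defines a facet of $P^n_{AC}$ of strength at least $2-C/\sqrt n$.*

*(b) A deterministic polynomial-time algorithm outputs an inequality $x(A)\le b$ that defines a facet of $P^n_{AC}$ of strength at least $2-C\log^3 n/\sqrt n$.*

Part (a) is optimal up to the value of $C$. Indeed, Alon [Al02] proved that, for an absolute constant $c'>0$, every oriented graph on $n$ vertices has a family of orderings such that each arc is forward in at least a fraction $(1+c'/\sqrt n)/2$ of them. Averaging over this family shows that a valid inequality with nonnegative coefficients supported on an oriented graph has strength at most $2/(1+c'/\sqrt n)$. All facets other than the trivial ones are of this form (see [GH96, Section 4]). Together with a count of the outputs of our algorithm, this gives the next statement.

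**Corollary 2.** *The maximum strength of a facet-defining rank inequality for $P^n_{AC}$ is $2-\Theta(1/\sqrt n)$. For a suitable constant $C$ and all large $n$, there are $2^{\Omega(n^2)}$ such inequalities of strength at least $2-C/\sqrt n$.*

| Inequality | Strength | Facet of $P_{AC}$ |
|---|---|---|
| augmented 5-fence (see [GH96]) | $55/36=1.527\ldots$ | yes |
| Paley, 19 vertices [GH96] | $171/107=1.598\ldots$ | yes |
| Paley, $n$ vertices [AS92, GH96] | $2-O(\log n/\sqrt n)$ | unknown in general |
| Theorem 1(b) | $2-O(\log^3 n/\sqrt n)$ | yes |
| Theorem 1(a) | $2-\Theta(1/\sqrt n)$ | yes, with high probability |

**Table 1.** Strengths of earlier inequalities and of the new ones.

Several large classes of facets have been found since [GH96]. Fiorini obtained facets from nonorientable surfaces [Fi06b] and showed how to turn facets of arbitrary $0/1$-polytopes into facets of $P_{AC}$ [Fi06a]. Doignon, Fiorini and Joret [DFJ09] studied a weighted extension of Koppen's generalized fences [Ko95]. Newman and Vempala [NV01] proved that the dicycle and fence inequalities together leave an integrality gap tending to 2. Recently, Chindelevitch and Harutyunyan [CH26] determined the right-hand side of the Paley inequality on 43 vertices. To our knowledge, even the existence of rank facets of strength $2-O(1/\sqrt n)$ is new.

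Our digraph starts from a random or pseudo-random orientation of a complete bipartite graph, which supplies the strength. We add a small proportion of further arcs. They make each side of the bipartition behave like a rigid wheel, which can rotate but can bring only one block of vertices into contact with the other side. This determines the optimum exactly. It also puts every arc of the bipartite graph in a *loose triple* of an optimal ordering, the configuration that Goemans and Hall had to assume for Paley tournaments. In the randomized version, only $O(n)$ classes of coefficients then remain to be equated, and a single Möbius ladder equates them.

Section 2 describes this last step. Section 3 introduces the gadget that makes the wheels rigid, and Section 4 contains the main construction. In Section 5 we supply the two bipartite graphs and prove Theorem 1. Section 6 discusses dicycle strength and the limits of the result.

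## 2 From Critical Digraphs to Facets

The backward arcs of an ordering of $V$ form a feedback arc set, and the ordering is *optimal* if their number is $\operatorname{fas}(D)$. We call $D$ *Eulerian* if indegree equals outdegree at every vertex. In that case, moving the first vertex to the end does not change the number of backward arcs. This number therefore depends only on the cyclic order.

We call $D$ *critical* if every arc belongs to a minimum feedback arc set. Two arcs are *exchangeable* if they form the symmetric difference of two minimum feedback arc sets. The classes of the equivalence relation generated by exchangeability are the *exchange classes*. The following is an analogue of Chvátal's criterion for stable sets [Ch75].

**Lemma 3.** *Let $D=(V,A)$ be a critical oriented graph with exactly one exchange class. Suppose that*

$(*)$ *for every vertex $b$ there is a minimum feedback arc set $F$ such that every other vertex reachable from $b$ in $D-F$ is an out-neighbor of $b$ in $D$.*

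*Then (1) defines a facet of $P^n_{AC}$ for every $n\ge |V|$.*

*Proof.* Let $cx=c_0$ hold at every vertex of $P^n_{AC}$ that is tight for (1). Exchangeable arcs have equal coefficients, so $c$ is constant on $A$.

Let $(a,b)\notin A$. We find a minimum feedback arc set $F$ such that $D-F$ has no path from $b$ to $a$. If $a$ or $b$ is outside $V$, any $F$ will do. If $(b,a)\in A$, take $F$ containing $(b,a)$. By minimality, the acyclic digraph $D-F$ has a path from $a$ to $b$, and so it has none from $b$ to $a$. In the remaining case, use $(*)$.

Now $A\setminus F$ and $(A\setminus F)\cup\{(a,b)\}$ are both acyclic and tight, so $c_{ab}=0$. Thus $cx=c_0$ is a multiple of the equality form of (1). Since $P^n_{AC}$ is full-dimensional, (1) defines a facet. ∎

We next show that exchange classes can be merged at constant cost per class. The gadget is a Möbius ladder of Grötschel, Jünger and Reinelt [GJR85]. We attach it in the spirit of the compositions of $\alpha$-critical graphs (see [Wo76]).

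**Theorem 4.** *Let $D=(V,A)$ be a critical Eulerian oriented graph. Let $e_1,\dots,e_m$, $m\ge1$, be distinct arcs that together meet every exchange class. By redirecting these arcs and adding $9m+2$ vertices and $18m+3$ arcs, one obtains in polynomial time an oriented graph $D'$ with*
$$\operatorname{fas}(D')=\operatorname{fas}(D)+2m+1$$
*whose rank inequality defines a facet of $P^n_{AC}$ for all $n\ge|V|+9m+2$.*

*Proof.* Let $L=4m+1$. For $g\in\mathbb Z_L$, add vertices $u_g,v_g$, a *rung* $r_g=(u_g,v_g)$, and *side arcs* $(v_g,u_{g-1})$ and $(v_g,u_{g+1})$. Write $e_k=(a_k,b_k)$ and $T_k=\{4k-3,4k-2,4k-1\}$. Add a vertex $s_k$, and replace $e_k$ by $(a_k,s_k)$, which we still call $e_k$. Finally, add $(s_k,u_g)$ and $(v_g,b_k)$ for $g\in T_k$.

A *cover* will mean a vertex cover of the cycle $\mathbb Z_L$. A minimum cover has $2m+1$ elements. It contains both ends of exactly one edge, and this edge can be chosen freely. For $C\subseteq\mathbb Z_L$, let $R(C)=\{r_g:g\in C\}$.

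We first bound $\operatorname{fas}(D')$ from below. Every dicycle through an arc entering $u_g$ or leaving $v_g$ uses $r_g$. Hence $D'$ has a minimum feedback arc set of the form $F\cup R(C)$ with $F\subseteq A$. Consecutive rungs lie on a common 4-dicycle, so $C$ is a cover. Let $S=\{k:T_k\subseteq C\}$. Then $F\cup\{e_k:k\in S\}$ is a feedback arc set of $D$, since a dicycle avoiding it would lift to $D'$. At least $2|S|$ edges of $\mathbb Z_L$ have both ends in $C$, so $2|C|\ge L+2|S|$. It follows that
$$|F|+|C|\ge(\operatorname{fas}(D)-|S|)+(2m+1+|S|).$$

Now let $F$ be a minimum feedback arc set of $D$ and let $C$ be a minimum cover. Each of the following sets has size $\operatorname{fas}(D)+2m+1$:

1. $F\cup R(C)$.
2. $F\cup R(C\setminus\{g\})\cup\{f\}$, where $g,g+1\in C$ and $f$ is any arc of the 4-dicycle through $r_{g-1}$ and $r_g$.
3. $(F\setminus\{e_k\})\cup R(C)\cup\{f\}$, where $e_k\in F$, $g\in T_k$, $T_k\setminus\{g\}\subseteq C$, and $f$ is one of $(s_k,u_g)$, $r_g$, $(v_g,b_k)$.

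We check that they are feedback arc sets. A dicycle through a side arc uses both rungs that this arc joins. So no side arc is usable, except in case 2 with $f$ a side arc, where at most one is. Moreover, no side arc joins two different triples $T_j$. Hence no remaining dicycle lies inside the ladder, and one that enters the ladder from $s_j$ must leave it to $b_j$. In case 3 this is impossible for $j=k$. Contracting these passages would give a closed walk in $D-F$, a contradiction.

The sets of type 1 preserve the criticality and the exchanges of $D$. Those of type 2 put all arcs of the ladder in one class. Those of type 3, compared with type 1, put $e_k$ and its six attaching arcs in this class. Thus $D'$ is critical and has one exchange class.

It remains to verify $(*)$.

- For $b\in V$, rotate an optimal ordering of $D$ so that $b$ is last. The resulting set of type 1 makes $b$ a sink.
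- For $u_g$, use type 1 with $g\in C$, which makes $u_g$ a sink.
- For $v_g$, use type 1 with $g\notin C$ and, if $g\in T_k$, with $F$ making $b_k$ a sink. All out-neighbors of $v_g$ become sinks.
- For $s_k$, use type 3 with $f=r_g$. All out-neighbors of $s_k$ become sinks.

Lemma 3 now applies. ∎

## 3 Clamps

We picture an ordering as a placement of the vertices on a directed circle with a marked origin. Let $I(a,b)$ be the open interval running from $a$ to $b$. A triple $(a,b,c)$ of distinct points is *positive* if $b\in I(a,c)$, and *negative* otherwise. With $<$ denoting the linear order from the origin, and brackets denoting indicators, we have
$$[a>b]+[b>c]=[a>c]+[b\notin I(a,c)].\tag{2}$$

From now on $w$ is a sufficiently large integer. A *block* is a set of $w$ vertices indexed by $1,\dots,w$. Let $P=\{p_i\}$, $Q=\{q_i\}$ and $R=\{r_i\}$ be disjoint blocks. The *clamp* on $(P,Q,R)$ has $3w$ new *link vertices* $\alpha_i,\beta_i,\gamma_i$. The arcs at $\alpha_i$ are
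$$(p_j,\alpha_i),\ (\alpha_i,q_j)\quad(j\ne i),\qquad\text{and the two } \textit{reversed arcs}\quad(\alpha_i,p_i),\ (q_i,\alpha_i).$$
In the same way, $\beta_i$ links $Q$ to $R$, and $\gamma_i$ links $R$ to $P$. A clamp is thus a ring of six fences [GJR85]. It is Eulerian and has $6w^2$ arcs. Put $\kappa=w^2+4w-6$.

**Lemma 5.** *(a) In any ordering, the clamp has at least $\kappa+\theta w^2/5$ backward arcs, where $\theta$ is the proportion of negative triples in $P\times Q\times R$.*

*(b) Suppose that $P,Q,R$ occupy disjoint intervals in this cyclic order. Suppose also that the last vertex of each block and the first vertex of the next have different indices. Put $\alpha_i$ just before $p_i$ if $p_i$ is last in $P$, just after $q_i$ if $q_i$ is first in $Q$, and anywhere between $P$ and $Q$ otherwise. Place the $\beta_i$ and $\gamma_i$ likewise. Then the clamp has exactly $\kappa$ backward arcs.*

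*Proof.* Given points $\alpha,\beta,\gamma$, call a vertex *misplaced* if it belongs to $P\setminus I(\gamma,\alpha)$, $Q\setminus I(\alpha,\beta)$ or $R\setminus I(\beta,\gamma)$. Let $d\le 3w$ be the minimum number of misplaced vertices over all positive triples $(\alpha,\beta,\gamma)$. For such a triple, every negative member of $P\times Q\times R$ contains a misplaced vertex. Hence $\theta\le d/w$, and for (a) it suffices to prove the lower bound $\kappa+wd/5$.

Let $d_i$ be the number of vertices misplaced with respect to $(\alpha_i,\beta_i,\gamma_i)$, and let $o_i$ count those among $p_i,q_i,r_i$. Let $\varepsilon_i$ be 1 if this triple is negative, and 0 otherwise.

Imagine first that the six reversed arcs of index $i$ pointed the same way as the others. By (2), exactly $w(1+\varepsilon_i)+d_i$ arcs at $\alpha_i,\beta_i,\gamma_i$ would be backward, and $1+\varepsilon_i+o_i$ of them would be among these six. The true number of backward arcs at $\alpha_i,\beta_i,\gamma_i$ is therefore $w+4+t_i$, where
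$$t_i=(w-2)\varepsilon_i+d_i-2o_i .$$

Suppose that $d=0$, so that the blocks occupy disjoint intervals in the right cyclic order. With every link vertex between its two blocks, there are $w(w+4)$ backward arcs. Link vertices are pairwise nonadjacent, so the effects of moving them add up. Moving $\alpha_i$ back across $j\ge1$ vertices of $P$ changes the count by $j-2$ if it crosses $p_i$, and by $j$ otherwise. Moving it forward into $Q$ is symmetric, and crossing $R$ has no effect. So $\alpha_i$ can save at most one arc, and it can do so precisely when $p_i$ is last in $P$ or $q_i$ is first in $Q$. The same holds for $\beta_i$ and $\gamma_i$. This proves (b), and also (a) for $d=0$.

Now let $d\ge1$. Call $i$ *special* if $\varepsilon_i=0$, $o_i\ge1$ and $d_i\le7$. Always $t_i\ge-3$. If $\varepsilon_i=1$, then $t_i\ge w-5\ge d/4$. If $\varepsilon_i=0$ and $i$ is not special, then $t_i\ge d_i/4\ge d/4$.

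Consider a special $i$ with $p_i$ misplaced. The interval $I(\gamma_i,\alpha_i)$ omits at most 7 vertices of $P$, including $p_i$, and contains at most 7 vertices of $Q$. So for at least $w/2$ choices of a starting point in $Q$, the vertex $p_i$ is among the first 7 or the last 7 vertices of $P$. Each starting point serves at most 14 indices, so there are at most 28 such $i$. By symmetry, there are at most 84 special indices in all. For large $w$ we conclude that
$$\sum_i t_i\ge (w-84)\frac d4-252\ge \frac{wd}5 .\qquad∎$$

## 4 The Construction

### 4.1 Sign matrices

Let $q=w-1$ and $N=qw$. Take two disjoint *sides* $X$ and $Y$, each the union of $q$ blocks, denoted $X_1,\dots,X_q$ and $Y_1,\dots,Y_q$. The *strand* $X^i$ consists of the $q$ vertices of $X$ with index $i$, and $Y^j$ is defined similarly. Let $H$ be a $\pm1$ matrix with rows $X$ and columns $Y$. We write $H(u,v)=H(v,u)$ for its entries, and $H(S,v)=\sum_{u\in S}H(u,v)$.

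Let $S$ be a subset of one side and $T$ a subset of the other. Given an ordering of $S$, let $\psi(v)$ be the maximum of $|H(S',v)|$ over its prefixes $S'$. Let $\Psi(S,T)$ be the maximum of $\sum_{v\in T}\psi(v)$ over all orderings of $S$. For a parameter $\lambda\ge w$, we consider four conditions.

- **(H1)** $H(S,v)=0$ whenever $S$ is a block on one side and $v$ is on the other.
- **(H2)** Every row and column has at least $q/5$ entries of each sign in each strand of the opposite side.
- **(H3)** $\Psi(S,T)\le\lambda(|S|+|T|)$ for all $S\subseteq X$ and $T\subseteq Y$.
- **(H4)** $\Psi(S,T)\le\lambda(k^2+|T|)$ whenever $S$ is a union of $k$ blocks on one side and $T$ is a subset of the other.

A prefix *splits* a block if it contains some but not all of its vertices.

**Lemma 6.** *Assume (H1) and (H4). Consider an ordering of one side in which every prefix splits at most $\rho$ blocks, where $\rho\ge1$ is an integer. Then $\sum_{v\in T}\psi(v)\le\lambda(|T|+8\rho q)$ for every subset $T$ of the other side.*

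*Proof.* We may assume $\rho\le q$. Cut the ordering into at most $2q/\rho$ segments, each containing the first vertices of at most $\rho$ blocks. A prefix ending in a segment $J$ can split only blocks that begin in $J$ or are split by the prefix preceding $J$. Let $S_J$ be the union of these at most $2\rho$ blocks. By (H1), the other blocks contribute nothing to the sum over such a prefix.

Assign each $v\in T$ to a segment in which a prefix attaining $\psi(v)$ ends, and let $T_J$ be the set assigned to $J$. Then
$$\sum_{v\in T}\psi(v)\le\sum_J\Psi(S_J,T_J)\le\lambda\Big(|T|+\frac{2q}{\rho}\,4\rho^2\Big).\qquad∎$$

### 4.2 The digraph

The digraph $D$ has three parts.

The *body* has the arc $(u,v)$ if $H(u,v)=1$ and the arc $(v,u)$ if $H(u,v)=-1$, for all $u\in X$ and $v\in Y$.

The *wall* has two new vertices $z_{ij}$ and $z'_{ij}$ for each pair of indices $i,j$. Its arcs are
$$(u,z_{ij}),\quad(z_{ij},v),\quad(v,z'_{ij}),\quad(z'_{ij},u)\qquad(u\in X^i,\ v\in Y^j).$$

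For the *clamps*, add new blocks $S_1,\dots,S_4$, called *hubs*, and $M_1,\dots,M_q,M'_1,\dots,M'_q$, called *marks*. Subscripts of marks and of the blocks of $X$ and $Y$ are read modulo $q$. Let $\mathcal T$ be the following list of triples of blocks.

- **(T1)** $(S_1,S_2,S_3)$ and $(S_1,S_3,S_4)$, each repeated $q$ times.
- **(T2)** $(S_4,M_k,S_1)$, $(S_3,X_k,S_2)$ and $(M_k,X_k,M_{k+1})$, for every $k$.
- **(T3)** $(S_2,M'_k,S_3)$, $(S_1,Y_k,S_4)$ and $(M'_k,Y_k,M'_{k+1})$, for every $k$.
- **(T4)** $(M_1,M_k,M_l)$ and $(M'_1,M'_k,M'_l)$, for certain pairs $2\le k<l\le q$.

There are two versions of (T4). In the *path version* we take the pairs with $l=k+1$, so that $|\mathcal T|=O(w)$. In the *tree version* we fix a balanced binary search tree on $\{2,\dots,q\}$ and take the pairs in which one element is an ancestor of the other, so that $|\mathcal T|=O(w\log w)$. The tree version borrows the sortedness test of Ergün et al. [EKKRV00].

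On each member of $\mathcal T$ we put $K=\lceil1000\lambda/w\rceil$ clamps, each with its own link vertices. Under (H1), all three parts of $D$ are Eulerian.

**Theorem 7.** *Let $w$ be sufficiently large and $\lambda\ge w$. Assume (H1)–(H3), and in the path version assume also (H4). Then $D$ is critical and*
$$\operatorname{fas}(D)=N^2/2+qw^2+K|\mathcal T|\kappa.\tag{3}$$
*Moreover, one can find in time polynomial in the size of $D$ a set of*
$$m=6wK|\mathcal T|+10w^2$$
*arcs, none in the body, that meets every exchange class.*

The next two subsections prove this theorem.

### 4.3 The lower bound

Fix an ordering $\pi$ of $D$, and let
$$\Phi(\pi)=\sum_{u\in X,\,v\in Y}H(u,v)\,[u<v].$$
The body has $N^2/2-\Phi(\pi)$ backward arcs. By (H1), $\Phi$ depends only on the cyclic order, and it vanishes when $X$ and $Y$ occupy disjoint intervals.

By (2), the number of backward arcs at $z_{ij}$ and $z'_{ij}$ together is $q+\omega_{ij}$, where
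$$\omega_{ij}=|X^i\setminus I(z'_{ij},z_{ij})|+|Y^j\setminus I(z_{ij},z'_{ij})|.$$
Put $\omega=\sum_{i,j}\omega_{ij}$.

Choose representatives $\sigma_i\in S_i$, $\mu_k\in M_k$ and $\mu'_k\in M'_k$. Among the members of $\mathcal T$ consisting only of hubs and marks, let $e$ be the number whose representatives form a negative triple. Every other member of $\mathcal T$ contains exactly one block of $X\cup Y$, and so gives $w$ triples of vertices. Let $e'$ be the total number of these that are negative. Set
$$\Delta=we+e'.$$

For independent uniform representatives, the expectation of $\Delta$ is $w\sum_{\mathcal T}\theta$, with $\theta$ as in Lemma 5. We fix representatives for which $\Delta$ is at most this value. By Lemma 5(a), the clamps have at least
$$K|\mathcal T|\kappa+Kw\Delta/5\ge K|\mathcal T|\kappa+200\lambda\Delta$$
backward arcs. The lower bound in (3) is therefore a consequence of the following lemma.

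**Lemma 8.** $\Phi(\pi)\le\omega+200\lambda\Delta$.

*Proof.* If a triple of (T1) is negative, then $\Delta\ge N$, while $\Phi(\pi)\le\Psi(X,Y)\le2\lambda N$. So we may assume that $\sigma_1,\sigma_2,\sigma_3,\sigma_4$ are in cyclic order. They divide the circle into the *home* $I(\sigma_4,\sigma_1)$ of $X$, the *junction* $J_1=I(\sigma_1,\sigma_2)$, the home $I(\sigma_2,\sigma_3)$ of $Y$, and the junction $J_2=I(\sigma_3,\sigma_4)$.

*Step 1: identifying the bad vertices.* We describe this step and the next for $X$; the side $Y$ is symmetric. Call $\mu_k$ *faulty* if it is outside the home of $X$. In the tree version, call it faulty also if $k$ is the descendant in a negative triple of (T4). At most $e$ of the $\mu_k$ are faulty. Call the *gap* $G_k=I(\mu_k,\mu_{k+1})$ *sound* if neither end is faulty.

We claim that each point lies in at most $r$ sound gaps, where $r=e+1$ in the path version and $r=1$ in the tree version. Read the circle starting from $\mu_1$. In the path version, the gaps $G_1,\dots,G_q$ together wind around the circle once, plus once for each $k\in\{2,\dots,q-1\}$ with $\mu_{k+1}$ before $\mu_k$. Each such $k$ gives a negative triple, which proves the claim. In the tree version, let $\mu_k$ and $\mu_l$ be nonfaulty, with $2\le k<l$. Comparing both with the lowest common ancestor of $k$ and $l$ shows that $\mu_k$ comes before $\mu_l$. Hence the sound gaps are disjoint.

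A sound gap that is not contained in the home contains the whole complement of the home. So there are at most $r$ such gaps. *Keep* the blocks $X_k$ for which $G_k$ is sound and contained in the home. Keep also one block whose gap is sound and not contained in the home, if there is one. At most $2e+r-1\le3e$ blocks are not kept.

A vertex of $X$ is *bad* if its block is not kept, or if it occurs in one of the triples counted by $e'$. Otherwise it is *good*. The sets $X_0\subseteq X$ and $Y_0\subseteq Y$ of bad vertices satisfy
$$|X_0|,\ |Y_0|\le3\Delta.$$
A good vertex of $X_k$ lies in $G_k$ and outside the home of $Y$. Consequently, the good vertices of $X$ that are not at home lie in $J_1\cup J_2$ and all belong to one block.

*Step 2: moving the bad vertices home.* Move the bad vertices of each kept block $X_k$ to just after $\mu_k$. Move the blocks that are not kept, one after another and each as an interval, to just after $\sigma_4$. Treat $Y$ likewise, and call the resulting ordering $\pi'$. In what follows, $\psi$ refers to the orderings of the entire sides under $\pi'$.

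A prefix of $\pi'$ can split a kept block $X_k$ only if $G_k$ contains the origin or the end of the prefix. It splits at most one block of $X$ that is not kept. Thus it splits at most $2r+1$ blocks of $X$. If $r=1$, then (H1) gives $\psi(v)\le3w$ for all $v\in Y$. If $r>1$, we are in the path version with $e\ge1$, and Lemma 6 applies with $\rho=5e$. In both cases, and by symmetry,
$$\sum_{v\in Y_0}\psi(v)\le43\lambda\Delta,\qquad\sum_{u\in X_0}\psi(u)\le43\lambda\Delta.\tag{4}$$

Write $u,v$ for the old positions of two vertices and $\bar u,\bar v$ for their new positions. Then $[u<v]-[\bar u<\bar v]$ is the sum of the three expressions
$$[u<\bar v]-[\bar u<\bar v],\qquad[\bar u<v]-[\bar u<\bar v],\qquad[u<v]-[u<\bar v]-[\bar u<v]+[\bar u<\bar v].$$
Multiply by $H(u,v)$ and sum over $X\times Y$.

The first expression vanishes unless $u$ is bad. For fixed $u$, it contributes a difference of two prefix sums, which is at most $2\psi(u)$. The second expression is symmetric. The third vanishes outside $X_0\times Y_0$, and each of its four terms contributes at most $\Psi(X_0,Y_0)\le6\lambda\Delta$ there. By (4),
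$$\Phi(\pi)\le\Phi(\pi')+196\lambda\Delta.\tag{5}$$

*Step 3: the junctions.* Call $(u,v)\in X\times Y$ *crossed* if, in $\pi'$, both lie in $J_1$ with $v$ met before $u$, or both lie in $J_2$ with $u$ met before $v$. Sorting the two junctions reverses exactly the crossed pairs and puts $X$ and $Y$ in disjoint intervals. Hence $\Phi(\pi')$ is at most the number of crossed pairs.

The vertices in crossed pairs are good, and they come from one block on each side. So each product $X^i\times Y^j$ contains at most one crossed pair. Suppose that it contains one, and that each of the two strands also has a good vertex at home. These four vertices have not moved, and they alternate between $X^i$ and $Y^j$ around the circle. Therefore $\omega_{ij}\ge1$.

A strand with no good vertex at home has at least $q-1$ bad vertices. There are at most $6\Delta/(q-1)$ such strands, and each meets at most $w$ crossed pairs. It follows that $\Phi(\pi')\le\omega+12\Delta$. Together with (5), this proves the lemma. ∎

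### 4.4 Optimal orderings and exchanges

For any $k$ and $l$, arrange the blocks as intervals in the cyclic order
$$S_4,\ M_{k+1},X_{k+1},\dots,X_{k-1},M_k,\ S_1,\ X_k,Y_l,\ S_2,\ M'_{l+1},Y_{l+1},\dots,Y_{l-1},M'_l,\ S_3.$$
Call this arrangement I. Arrangement II is obtained by moving $Y_l,X_k$, in this order, to between $S_3$ and $S_4$. In both arrangements, all triples of $\mathcal T$ are positive, and $X$ and $Y$ occupy disjoint intervals.

Place every $z_{ij}$ in the interval from the end of $X$ to the beginning of $Y$, and every $z'_{ij}$ in the interval from the end of $Y$ to the beginning of $X$. Then $\Phi=\omega=0$. If the orders inside the blocks satisfy the index condition of Lemma 5(b), we can place the link vertices as described there, and the ordering attains (3). We now make several such choices, which proves (3) and produces the required exchanges. Since $D$ is Eulerian, we may always put the origin away from the vertices being moved.

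*Clamp arcs.* Let $\alpha_j$ be any link vertex, linking $P$ to $Q$, and let $i\ne j$. Let every block end with the indices $j,i$ and begin with an index outside $\{i,j\}$. The index condition holds, and $\alpha_j$ lies between $P$ and $Q$. Moving $\alpha_j$ to just before $p_j$ makes $(\alpha_j,p_j)$ forward and $(p_i,\alpha_j)$ backward, and changes nothing else. So these two arcs are exchangeable.

Symmetrically, let every block begin with $i,j$ and end with an index outside $\{i,j\}$. This shows that $(q_j,\alpha_j)$ and $(\alpha_j,q_i)$ are exchangeable. Thus every clamp arc belongs to a minimum feedback arc set and is in the class of a reversed arc. There are $6wK|\mathcal T|$ reversed arcs.

*Body and wall arcs.* Let $u\in X_k\cap X^i$ and $v\in Y_l\cap Y^j$, with $H(u,v)=-1$. Use arrangement I, with $u$ last in $X_k$ and $v$ first in $Y_l$. Choose distinct indices $f,g\notin\{i,j\}$. Let all hubs and marks begin with $f$ and end with $g$, and let all blocks of $X\cup Y$ begin and end with indices outside $\{f,g\}$. No member of $\mathcal T$ contains two blocks of $X\cup Y$, so the index condition holds.

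Only link and wall vertices lie between $u$ and $v$. They are pairwise nonadjacent, and only $z_{ij}$ among them is adjacent to both $u$ and $v$. Each of the others can be moved past $u$ or $v$ without changing the backward arcs. We obtain an optimal ordering in which $u,z_{ij},v$ are consecutive. These vertices form a dicycle, that is, a loose triple as in [GH96]. Rotating them shows that
$$(v,u),\quad(u,z_{ij}),\quad(z_{ij},v)$$
are pairwise exchangeable. If instead $H(u,v)=1$, arrangement II gives the same conclusion for $(u,v)$, $(v,z'_{ij})$ and $(z'_{ij},u)$.

Consider the bipartite graph on $X^i\cup Y^j$ formed by the entries $-1$. By (H2), its minimum degree is at least $q/5$. So it has no isolated vertex and at most five components. For each component, the corresponding body arcs and arcs at $z_{ij}$ lie in one exchange class. The same holds for the entries $+1$ and $z'_{ij}$.

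Hence $D$ is critical. Choose five arcs at each wall vertex, including one for each component, together with all reversed arcs of the clamps. These $m$ arcs meet every exchange class. This completes the proof of Theorem 7. ∎

## 5 Random and Hadamard Matrices

We bound $\Psi$ by the dyadic decomposition familiar from work on tournaments [Ve83, AS92]. Let $s=|S|\ge1$ and $t=|T|\ge1$. For $0\le h\le\lfloor\log_2s\rfloor$, cut an ordering of $S$ into consecutive pieces of length $2^h$, ignoring the remainder. Every prefix is a disjoint union of at most one piece of each length. Therefore
$$\Psi(S,T)\le\sum_{h}\Psi_h(S,T).\tag{6}$$
Here $\Psi_h(S,T)$ is the maximum of $\sum_{v\in T}\pm H(S_v,v)$ over all families of disjoint $2^h$-subsets of $S$, all choices of $S_v$ as a member of the family or the empty set, and all signs.

**Lemma 9.** *Let $w$ be even and sufficiently large. One can sample in polynomial time, uniformly from a set of $2^{N^2/4}$ matrices, a matrix $H$ that satisfies (H1)–(H4) with $\lambda=60w$ with probability $1-e^{-\Omega(w)}$.*

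*Proof.* Divide each block of $X\cup Y$ into pairs. For each pair $\{u,u'\}$ in $X$ and each pair $\{v,v'\}$ in $Y$, draw an independent uniform sign $\xi$, and set
$$H(u,v)=H(u',v')=\xi,\qquad H(u,v')=H(u',v)=-\xi.$$
Condition (H1) holds. The $q$ entries of a row or column in one strand are independent. By Hoeffding's inequality and a union bound, (H2) fails with probability at most $4Nwe^{-0.18q}$.

A signed sum of at most $a$ distinct entries is a linear form in the independent signs, and its squared coefficients sum to at most $4a$. It therefore exceeds $\sqrt{8ay}$ with probability at most $e^{-y}$.

Fix $S$, $T$ and $L\ge0$, and write $h=\lfloor\log_2s\rfloor-j$. A family in the definition of $\Psi_h$ has fewer than $2^{j+1}$ members. So $\Psi_h$ is a maximum of at most $e^{(j+2)(s+t)}$ signed sums, each with at most $2^{-j}st$ entries. Take
$$y=(j+2)(s+t)+j+1+L\le(2j+3)(s+t+L).$$
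Since $\sum_{j\ge0}\sqrt{8(2j+3)2^{-j}}<30$, a union bound and (6) show that
$$\Psi(S,T)\le30\sqrt{st(s+t+L)}\tag{7}$$
with probability at least $1-e^{-L}$.

For (H3), take $L=3N$ and a union bound over at most $4^N$ pairs $(S,T)$. With probability at least $1-e^{-N}$, all pairs satisfy
$$\Psi(S,T)\le30\sqrt{5Nst}\le60w(s+t).$$

For (H4), let $S$ be a union of $k\ge1$ blocks, so that $s=kw$. Take $L=3s+t\ln(N/s)$. For fixed $S$, the failure probabilities summed over $T$ are at most
$$e^{-3s}(1+s/N)^N\le e^{-2s}.$$
Summing over both sides and all $S$ gives at most $2\sum_{k\ge1}q^ke^{-2kw}\le4e^{-w}$. Finally, $s+t+L\le4s+tN/s$, so (7) yields
$$\Psi(S,T)\le30\big(2kw\sqrt t+tw\big)\le60w(k^2+t).\qquad∎$$

**Lemma 10.** *Let $w=2^d$ with $d\ge4$. There is a matrix $H$, computable in time polynomial in $w$, that satisfies (H1)–(H3) with $\lambda=2w\log_2w$.*

*Proof.* Identify the indices $i,j$ with the vectors of $\mathbb F_2^d$, and the block numbers $k,l$ with the nonzero vectors. For $u\in X_k\cap X^i$ and $v\in Y_l\cap Y^j$, put
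$$H(u,v)=(-1)^{k\cdot j+l\cdot i+k_1k_2+l_1l_2}.$$
Since $k,l\ne0$, summing over $j$ or over $i$ gives zero, which is (H1). The function $l\mapsto l_1l_2+l\cdot i$ takes each value on at least a quarter of $\mathbb F_2^d$. It therefore takes each value on at least $w/4-1\ge q/5$ nonzero vectors. This and the symmetric statement give (H2).

Up to the signs of its rows and columns, $H$ is a submatrix of the Hadamard matrix $\big((-1)^{k\cdot j+l\cdot i}\big)$ of order $w^2$. Its operator norm is thus at most $w$. In a sum defining $\Psi_h$, let $T_Q$ be the set of $v$ with $S_v=Q$. By the Cauchy–Schwarz inequality, the sum is at most
$$\sum_Qw\sqrt{|Q|\,|T_Q|}\le w\sqrt{st}.$$
Now (6) gives $\Psi(S,T)\le(1+\log_2N)\,w\sqrt{st}\le\lambda(s+t)$. ∎

*Proof of Theorem 1 and Corollary 2.* Construct $D$ as in Section 4, and apply Theorem 4 to the $m$ arcs given by Theorem 7. The resulting oriented graph $D'=(V',A')$ has $O(w^2+wK|\mathcal T|)$ vertices and $N^2+E$ arcs, where
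$$E=4qw^2+6w^2K|\mathcal T|+18m+3.$$
By (3) and Theorem 4, its rank inequality is
$$x(A')\le\frac{N^2}2+3qw^2+K|\mathcal T|(5w^2-4w+6)+16m+2,\tag{8}$$
and this defines a facet of $P^n_{AC}$ for every $n\ge|V'|$. Since $\operatorname{fas}(D')\ge N^2/2$, the strength of (8) is at least
$$\frac{N^2+E}{N^2/2+E}\ge2-\frac{2E}{N^2}.$$

For (a), use the path version with the matrix of Lemma 9. Then $K=O(1)$, $|V'|=O(w^2)$ and $E=O(w^3)$. Take the largest even $w$ for which $|V'|\le n$. Then $w=\Theta(\sqrt n)$, and the strength is $2-O(1/\sqrt n)$. If the sampled matrix violates the hypotheses, the output may be arbitrary. This has probability $e^{-\Omega(\sqrt n)}$.

For (b), use the tree version with the matrix of Lemma 10. Then $K=O(\log w)$, $|V'|=O(w^2\log^2w)$ and $E=O(w^3\log^2w)$. The largest power of two $w$ for which $|V'|\le n$ is $\Omega(\sqrt n/\log n)$. The strength is therefore $2-O(\log^3n/\sqrt n)$.

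Finally, the body of $D$ is unchanged in $D'$, so different matrices give different facets. In (a) we have $N=\Theta(n)$, and at least half of the $2^{N^2/4}$ matrices succeed. With the upper bound from Section 1, this proves Corollary 2. ∎

## 6 Dicycle Strength and Limitations

Goemans and Hall also measure strength relative to the relaxation defined by all dicycle inequalities. The dicycle strength of the Paley inequalities tends to $4/3$. For our inequalities, consider the vector equal to $3/4$ on the body and to zero elsewhere. It satisfies all dicycle inequalities, because the body has no dicycle of length less than 4. Both families in Theorem 1 therefore have dicycle strength at least $3/2-o(1)$. We do not claim optimality here: the dicycle strength of $P^n_{AC}$ itself tends to 2 [NV01].

Our constants are large, and the construction says nothing about small $n$. It does not decide whether large Paley tournaments define facets. We also do not claim that (8) defines a facet of the linear ordering polytope. Lemma 3 eliminates the coefficient of a non-arc by adding that arc to an acyclic set, and this step is not available for linear orderings. Finally, we do not know whether strength $2-O(1/\sqrt n)$ can be reached by a deterministic polynomial-time construction. By Theorems 4 and 7, it would suffice to construct matrices satisfying (H1)–(H4) with $\lambda=O(w)$.
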